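# Strategic Communication When Ties Favor the Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust and Tomala characterized the long-run utility of an encoder that persuades a decoder with state information over a noisy channel, when the decoder breaks ties against the encoder. We determine how far their Wyner–Ziv formula extends to the convention of Kamenica and Gentzkow, in which ties favor the encoder. Alphabets are finite and the source–state distribution has full support.

The formula extends to all utility functions in exactly three cases: the capacity is zero; the zero-undetected-error capacity is at least the source entropy; or the two capacities coincide and the state is independent of the source. We prove a stronger converse, of Heegard–Berger type, in which the support of the posterior belief cannot be binned. It is tight for noiseless, erasure and full-support channels, for almost every decoder utility with any prescribed pattern of indifferences.

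We also construct codes that, with high probability, induce prescribed beliefs exactly at every stage. They exist when the mutual information between the source and the target belief is below the zero-undetected-error capacity. For full-support beliefs, they exist at a positive rate over every channel of positive capacity.

## I. Introduction

How much does an encoder gain when an indifferent decoder takes its side? In the Bayesian persuasion game of Kamenica and Gentzkow [4], the receiver selects the best reply that the sender prefers. The sender can then obtain an action that is optimal at a single belief, provided this belief is induced exactly. With unrestricted communication, exactness costs nothing. With a code of limited rate, it may be out of reach.

Le Treust and Tomala solved the block version of this game, first without state information [3] and then with it [1], [2]. Their limit value is a concavification under the constraint $I(U;W|Z)\le C$. The key step shows that Wyner–Ziv coding brings the decoder's beliefs close to their targets. Closeness suffices there because ties are broken against the encoder. They observe in [3, Sec. 2.2] that the convention does not matter for generic utilities. This leaves aside familiar situations, such as two actions with the same payoff in some state.

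In Economics, the role of tie-breaking under unrestricted communication is studied in [5], [6], and one-shot persuasion through noise in [7]. In Information Theory, favorable ties are formulated in [8] for two decoders on noiseless links. Zero-error quantities appear in [9], where the receiver is the one who commits. To our knowledge, the limit under favorable ties has not been determined in the model of [1].

Our solution connects this limit to two classical problems: source coding when side information may be absent [10], and channel coding without undetected errors [12]–[14]. For a source and state with full support, we obtain the following results.

- We prove a converse in which the rate $I(U;W|Z)$ increases by $I(S;Z)$, where $S$ is the support of the belief. It is tight for regular decoder utilities over decomposable channels, both defined below. It is also tight for all utilities and channels when enough channel uses are available per source symbol.
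- We induce beliefs exactly whenever $I(U;W)$ is below the zero-undetected-error capacity. For every source and channel, some game has precisely the value that this guarantees.
- A channel with positive transition probabilities never lets the decoder rule anything out. We show that it still carries exact full-support beliefs at a positive rate, if its capacity is positive.
- We characterize the sources and channels for which the formula of [1] extends to all utilities. For all others, the convergence proved in [1] is not uniform in the decoder's utility.

Outside the tight cases we obtain bounds only. A formula for all channels would determine the zero-undetected-error capacity, for which no general single-letter expression is known [14].

The auxiliary variable in our converse, and the control of approximate beliefs through the code rate, come from [1]. The exact codes combine soft covering, as in [15], with a polynomial correction on a window of typical counts. Interpolation on such a window is borrowed from probabilistic polynomials [16].

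Sec. II presents the model, Sec. III the results and Sec. IV two examples. The proofs are in App. A–E.

## II. Strategic Coding Problem

### A. Coding Strategies and Utility Functions

All alphabets are finite and logarithms are in base 2. The source and state $(U_i,Z_i)$ are i.i.d. with law $\mathcal P$. Throughout the article we assume

$$|\mathcal U|\ge2,\qquad \mathcal P(u,z)>0\ \text{ for all }(u,z).\tag{1}$$

The channel $\mathcal T(y|x)$ is memoryless, and outputs that no input can produce are deleted. The channel is *positive* if all its entries are positive.

**Definition II.1 (Strategies and Utilities).** An encoding strategy is a map $\sigma:\mathcal U^n\to\Delta(\mathcal X^n)$. A decoding strategy is a map $\tau:\mathcal Y^n\times\mathcal Z^n\to\Delta(\mathcal V^n)$. Given $\phi_{\sf e},\phi_{\sf d}:\mathcal U\times\mathcal Z\times\mathcal V\to\mathbb R$, the encoder receives
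$$\Phi^n_{\sf e}(\sigma,\tau)=\frac1n\sum_{i=1}^n\mathbb E\,\phi_{\sf e}(U_i,Z_i,V_i).$$
The decoder receives $\Phi^n_{\sf d}(\sigma,\tau)$, defined likewise.

### B. Persuasion Game with Favorable Ties

The encoder commits to $\sigma$. The decoder then picks a strategy in $\mathsf{BR}(\sigma)=\arg\max_\tau\Phi^n_{\sf d}(\sigma,\tau)$. The two conventions give
$$\Phi^n_-=\sup_\sigma\min_{\tau\in\mathsf{BR}(\sigma)}\Phi^n_{\sf e}(\sigma,\tau),\qquad \Phi^n_+=\sup_\sigma\max_{\tau\in\mathsf{BR}(\sigma)}\Phi^n_{\sf e}(\sigma,\tau).$$
The main theorem of [1] computes $\Phi^\star_{\sf e}=\lim_n\Phi^n_-$. We study $\Phi^n_+$.

**Definition II.2 (Plans and Favorable Utility).** A *plan* is a map $\mathbf v:\mathcal Z\to\mathcal V$. For $p\in\Delta(\mathcal U)$ and either utility $\phi$, write
$$\phi(p,\mathbf v)=\sum_{u,z}p(u)\mathcal P(z|u)\,\phi(u,z,\mathbf v(z)).$$
Let $K_{\mathbf v}$ be the polytope of beliefs $p$ at which $\mathbf v$ maximizes $\phi_{\sf d}(p,\cdot)$. The *favorable utility* is
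$$\Psi(p)=\max\{\phi_{\sf e}(p,\mathbf v):\ p\in K_{\mathbf v}\}.$$

Let $\pi_i=\mathbb P_\sigma(U_i=\cdot\mid Y^n,Z^{-i})$, where $Z^{-i}$ omits $Z_i$. Given $(Y^n,Z^{-i})$, the pair $(U_i,Z_i)$ has law $\pi_i(u)\mathcal P(z|u)$. A best reply optimizes each stage separately, so

$$\max_{\tau\in\mathsf{BR}(\sigma)}\Phi^n_{\sf e}(\sigma,\tau)=\frac1n\sum_{i=1}^n\mathbb E\,\Psi(\pi_i).\tag{2}$$

Concatenating strategies leaves these beliefs unchanged. Hence $n\Phi^n_+$ is superadditive, and $\Phi^\infty_+=\lim_n\Phi^n_+=\sup_n\Phi^n_+$ exists.

By (1), Bayesian updating on a symbol $z$ is a bijection of $\Delta(\mathcal U)$ with a Lipschitz inverse. We use this to recover $\pi_i$ from the posterior of $U_i$ given $(Y^n,Z^n)$.

### C. Three Capacities

Let $C$ be the Shannon capacity. Let $\bar Y=\{x:\mathcal T(Y|x)>0\}$ be the set of inputs compatible with the output, and put $\bar C=\max_{P_X}I(X;\bar Y)$.

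A *zero-undetected-error code* has a decoder that may declare an erasure but never returns a wrong message. The supremum $C_{0u}$ of the rates with vanishing maximal erasure probability has the following properties, collected in [14, Sec. II].

- **(F1)** $C_{0u}\le\bar C\le C$, and $C_{0u}=\bar C$ for binary-input channels.
- **(F2)** $C_{0u}>0$ if and only if the channel is not positive.
- **(F3)** $C_{0u}=C$ if the nonzero entries factor as $\mathcal T(y|x)=A(x)B(y)$ [13]. This covers noiseless, erasure and Z-channels.
- **(F4)** $C_{0u}\ge\mathbb E\log\big(1/P_X(\bar Y)\big)$ for every input law $P_X$ [12].

## III. Characterizations

### A. Splittings with Information Constraints

A *splitting* is a finite family $(\lambda_w,p_w)$ of positive weights and beliefs with $\sum_w\lambda_wp_w=\mathcal P_U$. It defines a signal $W$, independent of $Z$ given $U$, through $\mathcal Q(w|u)=\lambda_wp_w(u)/\mathcal P(u)$. We write $S=\operatorname{supp}p_W$, a random subset of $\mathcal U$.

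**Definition III.1 (Single-Letter Values).** With suprema taken over splittings,
$$\Phi^{\sf wz}(R)=\sup\Big\{\sum_w\lambda_w\Psi(p_w):\ I(U;W|Z)\le R\Big\},$$
$$\Phi^{\sf hb}(R_0,R)=\sup\Big\{\sum_w\lambda_w\Psi(p_w):\ I(U;S)\le R_0,\ \ I(U;W|Z)+I(S;Z)\le R\Big\}.$$

The value $\Phi^{\sf wz}(C)$ is the formula of [1] with favorable ties. Since $S$ is a function of $W$,

$$I(U;W|Z)+I(S;Z)=I(U;S)+I(U;W|S,Z).\tag{3}$$

This is the Heegard–Berger rate for delivering $S$ to a decoder without $Z$ and $W$ to a decoder with $Z$. Our single decoder plays both roles. Its state information changes the probabilities of source sequences but never excludes one.

**Definition III.2 (Regular Utility).** The utility $\phi_{\sf d}$ is *regular* if, whenever $K_{\mathbf v}$ contains a belief with support $s$, the set $K_{\mathbf v}\cap\Delta(s)$ has nonempty interior relative to $\Delta(s)$.

Regularity allows actions that are optimal only when some source symbols have been ruled out. A *pattern of indifferences* assigns to each $(u,z)$ a partition of $\mathcal V$. The utilities for which each $\phi_{\sf d}(u,z,\cdot)$ is constant on the corresponding classes form a linear space.

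**Lemma 1 (Genericity).** For every pattern of indifferences, Lebesgue-almost every utility in this space is regular.

The proof is in App. E.

**Definition III.3 (Decomposable Channel).** A channel is *decomposable* if it is a parallel product $\mathcal T_0\otimes\mathcal T_1$ in which $C_{0u}(\mathcal T_0)=C(\mathcal T_0)$ and $\mathcal T_1$ is positive. Either factor may be trivial.

Noiseless, erasure, Z- and positive channels are decomposable. By (F1), a decomposable channel has $\bar C=C(\mathcal T_0)$. Its capacity is $C=C(\mathcal T_0)+C(\mathcal T_1)$.

### B. Main Result

**Theorem III.4 (Main Result).** Assume (1). For all utilities, all channels and all $n$,

$$\Phi^n_+\le\Phi^{\sf hb}(\bar C,C).\tag{4}$$

Moreover, $\Phi^\infty_+=\Phi^{\sf hb}(\bar C,C)$ in each of the following cases.

(a) The utility $\phi_{\sf d}$ is regular and the channel is decomposable.

(b) The utilities are arbitrary and the channel is $\mathcal T^{\otimes k}$, where $\mathcal T$ is any channel and $k$ exceeds a threshold that depends only on $\mathcal T$ and $H(U)$.

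Achievability is proved in App. B and the converse in App. C.

### C. Exact Posterior Beliefs

Without regularity, an arbitrarily small error in the belief can change the decoder's action, even when the support is correct. We therefore ask for more.

**Definition III.5 (Exactly Inducible Splitting).** A splitting is *exactly inducible* if there are strategies $\sigma_n$ and random sequences $W^n$, whose type tends to $\lambda$ in probability, such that
$$\mathbb P\big(\pi_i=p_{W_i}\text{ for all }i\le n\big)\longrightarrow1.$$

**Theorem III.6 (Exact Beliefs).** Assume (1).

(a) Every splitting with $I(U;W)<C_{0u}$ is exactly inducible.

(b) Let $\mathcal T$ be positive with $C>0$. There is $R_{\mathcal T}>0$, depending only on $\mathcal T$, such that for every $k\ge1$, each splitting with full-support beliefs and $I(U;W)<kR_{\mathcal T}$ is exactly inducible over $\mathcal T^{\otimes k}$.

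The proof is in App. A. The obstacle in (a) is that compression correlates the source symbols, so that $Z^{-i}$ carries information about $U_i$. In (b), every wrong message also keeps a positive posterior probability. Both effects must be cancelled exactly.

Replacing $W$ by an uninformative signal with small probability makes a positive rate constraint strict. Part (a) and (2) therefore give, for all utilities,

$$\Phi^\infty_+\ge\sup\Big\{\sum_w\lambda_w\Psi(p_w):\ I(U;W)\le C_{0u}\Big\}.\tag{5}$$

When $C_{0u}=0$, this bound is attained by sending nothing. Proposition IV.1 gives, for every source and channel, a game with equality in (5).

**Remark (Closeness of Beliefs).** Over a positive channel, each $\pi_i$ has full support, so $D(\pi_i\|p)=\infty$ for any target $p$ with a zero entry. For such targets, the closeness stated in divergence in [1, App. B] must be read in $L^1$ distance. The theorem of [1] is unaffected, because the encoder's utility under adverse ties is lower semicontinuous in the belief.

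### D. Range of Validity of the Wyner–Ziv Formula

**Theorem III.7 (Dichotomy).** Fix a source satisfying (1) and a channel. The identity $\Phi^\infty_+=\Phi^{\sf wz}(C)$ holds for all $(\mathcal V,\phi_{\sf e},\phi_{\sf d})$ if and only if one of the following holds:

1. $C=0$;
2. $C_{0u}\ge H(U)$;
3. $C_{0u}=C$, and $Z$ is independent of $U$.

This has a consequence for the original problem, with adverse ties.

**Corollary III.8 (No Uniform Block Length).** Assume (1) and that none of the three cases holds. There are $\varepsilon>0$, an action set, an encoder utility and a bounded family of decoder utilities such that, for every $n$, some member of the family has $\Phi^n_-\le\Phi^\star_{\sf e}-\varepsilon$.

Both statements are proved in App. D.

## IV. Examples

### A. Binary Source and State

Take the source of [1, Sec. IV]: $U$ is uniform, $\mathcal P(z_1|u_1)=0.3$ and $\mathcal P(z_1|u_2)=0.9$. The encoder receives 1 when $v_2$ is played and 0 otherwise. We change one entry of the decoder's utility in that example from 10 to 4:

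| $\phi_{\sf d}$ | $v_1$ | $v_2$ |
|---|---|---|
| $u_1$ | 9 | 0 |
| $u_2$ | 4 | 4 |

Then $\Psi(p)=1$ if $p(u_2)=1$, and $\Psi(p)=0$ otherwise. Merging signals does not increase $I(U;S)$ or $I(U;W|Z)$ here, so two signals suffice. One reveals $u_2$ and has weight $\lambda\le1/2$. The other pools all remaining cases. With $H_b$ the binary entropy,
$$I(U;W)=1-(1-\lambda)\,H_b\Big(\frac{1/2-\lambda}{1-\lambda}\Big).$$

For every binary-input channel, the bounds (4) and (5) coincide by (F1). Thus $\Phi^\infty_+$ is the largest $\lambda$ with $I(U;W)\le\bar C$. The Wyner–Ziv formula instead imposes $I(U;W)-I(W;Z)\le C$. At $C=0.1$, the values are:

| Quantity | Value |
|---|---|
| Adverse ties, any channel | 0 |
| Favorable ties, binary symmetric channel | 0 |
| Favorable ties, binary erasure channel | $\simeq0.093$ |
| Wyner–Ziv formula $\Phi^{\sf wz}(C)$ | $\simeq0.134$ |

### B. The Certainty Game

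Let $\mathcal V=\mathcal U\cup\{?\}$. The decoder loses 1 for a wrong guess, and receives 0 for a correct guess or for abstaining. The encoder receives $\log(1/\mathcal P(u))$ when $u$ is guessed correctly, and 0 otherwise.

Then $\Psi(p)=\log(1/\mathcal P(u))$ if $p$ is the point mass at $u$, and $\Psi(p)=0$ elsewhere. The decoder's utility is regular.

**Proposition IV.1 (Value of the Certainty Game).** For every source satisfying (1) and every channel,
$$\Phi^\infty_+=\min\{H(U),C_{0u}\},\qquad \Phi^{\sf wz}(C)\ge\min\Big\{H(U),\ C\,\frac{H(U)}{H(U|Z)}\Big\}.$$
Moreover, (5) is an equality.

The proof is in App. D. We note two consequences.

- The Wyner–Ziv formula can be wrong by almost the whole range of utilities. Take a uniform binary source and an erasure channel with $C=H(U|Z)$ small. The formula gives 1, whereas the value is $C$.
- The channel hypothesis in Theorem III.4(a) cannot be dropped. On $\mathbb Z_3$, let $Y=X+1$ with probability $0.01$ and $Y=X$ otherwise. Then $\bar C=C>1.50$, while $C_{0u}\le\log2.06<1.05$ by [14, Theorem I.1 and Sec. VI]. For a uniform ternary source, revealing $U$ with probability $C/H(U)$ gives $\Phi^{\sf hb}(\bar C,C)\ge C>\Phi^\infty_+$.

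## Appendix A. Proof of Theorem III.6

### A. Interpolation on Typical Outputs

Let $\Gamma(b|a)$ be a positive channel from $\mathcal A$ to $\mathcal B$. Fix a full-support law $\lambda$ on $\mathcal W$ and laws $p_w\in\Delta(\mathcal A)$. Put
$$q(w,b)=\lambda_w\sum_ap_w(a)\Gamma(b|a)>0.$$

For a sequence $w^n$, let $\nu=\prod_ip_{w_i}$. Under $\mathbb E_\nu$, the input $A^n$ has law $\nu$ and $B^n$ is its output through $\Gamma$. The *window* $\mathcal D_\gamma(w^n)$ consists of the $b^n$ whose joint type with $w^n$ is within $\gamma$ of $q$ in every entry. A function of $a^n\in\operatorname{supp}\nu$ is *symmetric* if it depends only on the joint type of $(w^n,a^n)$.

The next lemma replaces a function that is small on average by one that is uniformly small. The relevant conditional expectations do not change.

**Lemma 2 (Interpolation).** Let $\theta>0$. For all small enough $\gamma>0$, all large $n$ and every $w^n$ with nonempty window, there is a linear operator $L$ on symmetric functions, depending only on the type of $w^n$, such that for all $b^n\in\mathcal D_\gamma(w^n)$,

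$$\mathbb E_\nu\big[(Lf-f)\,\mathbf 1\{A_i=a\}\,\big|\,b^n\big]=0\quad\text{for all }i,a,\tag{6}$$

$$\|Lf\|_\infty\le2^{\theta n}\,\mathbb E_\nu\big[\,|f|\ \big|\,b^n\big].\tag{7}$$

*Proof.* **Reduction to few positions.** Take $\gamma<\min q$ and put
$$n_{w,b}=\lceil n(q(w,b)-\gamma)\rceil-1,\qquad r=n-\sum_{w,b}n_{w,b}\le|\mathcal W||\mathcal B|(\gamma n+1).$$
In the window, each pair $(w,b)$ occurs at least $n_{w,b}+1$ times. So for any $i$, some set $\mathcal I\not\ni i$ of $n-r$ positions contains each pair exactly $n_{w,b}$ times.

For each $w$, discard one reference letter of $\operatorname{supp}p_w$, and count the occurrences of the remaining pairs $(w,a)$. A symmetric function is a function of this count vector in $\mathbb N^d$, where $d\le|\mathcal W||\mathcal A|$.

Given $b^n$, the letters $A_j$ are independent. The count vector is therefore $\Lambda+\Lambda'$, where the contributions $\Lambda$ from $\mathcal I$ and $\Lambda'$ from its complement are independent. Neither the law of $\Lambda$ nor the range $\Omega\subseteq\{x\in\mathbb N^d:|x|\le r\}$ of $\Lambda'$ depends on $(b^n,\mathcal I)$. Here $|x|$ is the sum of the coordinates.

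Define $\xi(x)=\mathbb Ef(\Lambda+x)$ on $\Omega$, and $\xi(x)=0$ at the other points with $|x|\le r$. Let $\beta$ be the least positive value of $p_w(a)\Gamma(b|a)$. Each value of $\Lambda'$ has conditional probability at least $\beta^r$, so

$$\|\xi\|_\infty\le\beta^{-r}\,\mathbb E_\nu\big[\,|f|\ \big|\,b^n\big].\tag{8}$$

**Polynomial inversion.** Expand polynomials of degree at most $r$ in the basis $\binom xk=\prod_t\binom{x_t}{k_t}$, $|k|\le r$. Let $\|\cdot\|_*$ be the sum of the absolute values of the coefficients. The forward difference $\nabla_t$ in coordinate $t$ lowers the degree and has norm at most 1. Newton's polynomial
$$g_0(x)=\sum_{|k|\le r}\nabla^k\xi(0)\binom xk$$
agrees with $\xi$ on $\{|x|\le r\}$, and $\|g_0\|_*\le(r+1)^d2^r\|\xi\|_\infty$.

A position $j\in\mathcal I$ adds the $t$-th unit vector to the count with some probability $\alpha_{j,t}$, and otherwise adds nothing. Averaging over this position is the operator $1+D_j$, where $D_j=\sum_t\alpha_{j,t}\nabla_t$. The $D_j$ commute, lower the degree and have norm at most 1. Set
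$$g=\prod_{j\in\mathcal I}(1+D_j)^{-1}g_0,\qquad(1+D_j)^{-1}=\sum_{l\le r}(-D_j)^l.$$
Then $\mathbb Eg(\Lambda+x)=g_0(x)=\xi(x)$ on $\Omega$.

Define $Lf=g$. The function $g-f$ has mean zero given $b^n$ and all letters outside $\mathcal I$. These letters include $A_i$, which proves (6).

**Norm bound.** In the expansion of $g$, only monomials of degree at most $r$ in the $n-r$ operators $D_j$ contribute. There are $\binom nr$ of them, so $\|g\|_*\le\binom nr\|g_0\|_*$. For $|x|\le n$ and $|k|\le r\le n/2$, we have $\binom xk\le\binom{|x|}{|k|}\le\binom nr$. With (8), this gives
$$\|Lf\|_\infty\le(r+1)^d\,(2/\beta)^r\binom nr^2\,\mathbb E_\nu\big[\,|f|\ \big|\,b^n\big].$$
The prefactor is at most $2^{\theta n}$ for small $\gamma$ and large $n$. ∎

### B. Exact Source Code

The parameter $\eta_n$ below will absorb the channel noise in part (b).

**Proposition A.1.** Fix a splitting and $R>I(U;W)$, and let $N=\lceil2^{nR}\rceil$. Suppose that either $\eta_n=0$, or all $p_w$ have full support and $0\le N\eta_n\le2^{-\kappa n}$ for some $\kappa>0$ and all large $n$.

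There are codewords $w^n(1),\dots,w^n(N)$ and a stochastic map from $U^n$ to $M\in\{0,\dots,N\}$ with the following property. Write $\rho_m(u^n)=\mathbb P(U^n=u^n,M=m)$. With probability tending to one:

- $M\ne0$, and the type of $w^n(M)$ is within $n^{-1/4}$ of $\lambda$;
- the law on $\mathcal U^n$ proportional to $(\rho_M+\eta_n\mathcal P^n_U)(u^n)\,\mathcal P^n(Z^n|u^n)$ has $i$-th marginal $\mathcal Q(\cdot|w_i(M),Z_i)$, for every $i$.

*Proof.* **One codeword.** Use the notation of Lemma 2 with $\Gamma=\mathcal P(z|u)$. Put $\delta=(R-I(U;W))/2$ and
$$G=\{u^n:\ \nu(u^n)\le2^{n(R-\delta)}\mathcal P^n_U(u^n)\}.$$

Given $z^n$ in the window, $\log(\nu/\mathcal P^n_U)$ is a sum of independent bounded terms under $\mathbb P_\nu$. Its mean is $nI(U;W)+O(\gamma n)$. Hoeffding's inequality gives $\theta>0$, independent of $\gamma$ when $\gamma$ is small, such that

$$\mathbb P_\nu(G^c\mid z^n)\le2^{-2\theta n}.\tag{9}$$

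In the full-support case, take also $\theta\le\kappa/3$. For small $\gamma$, on the window,

$$N\eta_n\,\mathbb E_\nu\Big[\frac{\mathcal P^n_U}{\nu}\Bigm|z^n\Big]=N\eta_n\prod_i\frac{\mathcal P(z_i)}{\mathcal Q(z_i|w_i)}=N\eta_n2^{-nI(W;Z)+O(\gamma n)}\le2^{-2\theta n}.\tag{10}$$

Fix $\gamma$ small enough for (9), (10) and Lemma 2. Let $c_n=(1+1/n)^{-2}$, and consider the equation
$$h=1+Lf,\qquad\text{where}\quad f=h\,\mathbf 1_{G^c}-\frac{N\eta_n}{c_n}\,\frac{\mathcal P^n_U}{\nu}.$$
By (7) and (9), the map $h\mapsto L(h\mathbf 1_{G^c})$ has norm at most $2^{-\theta n}$. So there is a unique symmetric solution. With (10), it satisfies $\|h-1\|_\infty\le2^{-\theta n}(\|h\|_\infty+1/c_n)$, hence $\|h-1\|_\infty\le1/n$ for large $n$.

Put $\rho=(c_n/N)\,\nu h\mathbf 1_G\ge0$. Then
$$\rho+\eta_n\mathcal P^n_U=\frac{c_n}N\,\nu\,(h-f)=\frac{c_n}N\,\nu\,(1+Lf-f).$$
By (6), conditioning this measure on any $z^n$ in the window gives the same marginals as conditioning $\nu$. These are $\mathcal Q(\cdot|w_i,z_i)$. If the window is empty, put $\rho=0$.

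**Random codebook.** Draw $N$ codewords i.i.d. from $\lambda^n$, and define $\nu_m,G_m,\rho_m$ as above. For fixed $u^n$, the variables $\nu_m(u^n)\mathbf 1_{G_m}(u^n)/\mathcal P^n_U(u^n)$ are i.i.d., lie in $[0,2^{n(R-\delta)}]$ and have mean at most 1. By Chernoff's bound, their average exceeds $1+1/n$ with probability at most $\exp(-2^{\delta n}/(3n^2))$.

A union bound over $u^n$ shows that $\sum_{m\ge1}\rho_m\le\mathcal P^n_U$ with probability tending to one. In that case, let $\rho_0$ be the remainder, and encode $u^n$ as $m$ with probability $\rho_m(u^n)/\mathcal P^n_U(u^n)$.

Let $E$ be the event that $M\neq0$, $U^n\in G_M$, $Z^n$ is in the window of $w^n(M)$, and the type of $w^n(M)$ is within $n^{-1/4}$ of $\lambda$. Consider the ideal law in which $M$ is uniform on $\{1,\dots,N\}$ and $U^n\sim\nu_M$. Averaged over codebooks, it makes $(w^n(M),U^n,Z^n)$ i.i.d., so $E$ has probability tending to one.

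Fix a codebook for which both the domination and this convergence hold. The true probability of $E$ is at least $c_n(1-1/n)$ times the ideal one, and both conclusions hold on $E$. ∎

### C. Exact Channel Code

For a signed measure $\mu$ on $\mathcal X^n$, let $\mu\mathcal T$ denote its image on $\mathcal Y^n$.

**Proposition A.2.** Let $\mathcal T$ be positive with $C>0$. There is $R_{\mathcal T}>0$ with the following property. For all large $n$, there are $N=\lceil2^{nR_{\mathcal T}}\rceil$ input laws $\mu_m$, sets $\mathcal Y_m\subseteq\mathcal Y^n$ and a number $0<\epsilon_n\le2^{-2nR_{\mathcal T}}$ such that $\min_m\mu_m\mathcal T(\mathcal Y_m)\to1$ and

$$\mu_{m'}\mathcal T(y^n)=\epsilon_n\,\mu_m\mathcal T(y^n)\qquad\text{for all }y^n\in\mathcal Y_m,\ m'\ne m.\tag{11}$$

*Proof.* **Two windows.** Keep two inputs $0,1$ with distinct output laws. Let $\lambda$ be uniform on $\{0,1\}$, and let $w^n$ have $\lfloor n/2\rfloor$ ones.

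We apply Lemma 2 to two families. In family 0, both $p_w$ are uniform. In family 1, $p_w(w)=3/4$. Denote the corresponding objects by $\nu_j,q_j,\mathcal D^j,L_j$, for $j=0,1$. Then $\nu_0$ is uniform, $q_0$ is the product of the marginals of $q_1$, and $q_0\ne q_1$. Both windows are nonempty for large $n$.

Let $\theta=\frac13\min\{D(q_0\|q_1),D(q_1\|q_0)\}$. For small $\gamma$,
$$\frac{\nu_1\mathcal T}{\nu_0\mathcal T}\le2^{-2\theta n}\ \text{ on }\mathcal D^0,\qquad\frac{\nu_0\mathcal T}{\nu_1\mathcal T}\le2^{-2\theta n}\ \text{ on }\mathcal D^1.$$
Define $F_0f=L_0(f\nu_1/\nu_0)$ and $F_1f=L_1(f\nu_0/\nu_1)$. By (7), both operators have norm at most $2^{-\theta n}$. Summing (6) over $a$ gives
$$(\nu_0F_0f)\mathcal T=(\nu_1f)\mathcal T\ \text{ on }\mathcal D^0,\qquad(\nu_1F_1f)\mathcal T=(\nu_0f)\mathcal T\ \text{ on }\mathcal D^1.$$

By contraction, the equation $f=F_1(1+F_0f)$ has a solution with $\|f\|_\infty\le2^{1-\theta n}$. Define the signed measures
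$$g=\nu_1-\nu_0F_01,\qquad h=\nu_1f-\nu_0F_0f.$$
They satisfy

$$g\mathcal T=h\mathcal T=0\ \text{ on }\mathcal D^0,\qquad h\mathcal T=\nu_0\mathcal T\ \text{ on }\mathcal D^1.\tag{12}$$

**Random codebook.** Draw the codewords independently and uniformly among sequences with $\lfloor n/2\rfloor$ ones. Index the objects above by $m$, and put
$$\mathcal Y_m=\mathcal D^1_m\cap\bigcap_{m'\ne m}\mathcal D^0_{m'}.$$

With probability tending to one, an output drawn from $\nu_{1,m}\mathcal T$ lies in $\mathcal D^1_m$ and has type within $\gamma/2$ of the output marginal of $q_0$. For an independent codeword $m'$, such an output falls outside $\mathcal D^0_{m'}$ with probability at most $2^{-\alpha n}$, for some $\alpha>0$. This is Hoeffding's inequality for sampling without replacement.

Take $R_{\mathcal T}=\min\{\alpha/2,\theta/4\}$. Drawing $2N$ codewords and discarding the worse half gives a codebook with $\min_m\nu_{1,m}\mathcal T(\mathcal Y_m)\to1$.

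**Restoring positivity.** Put $\epsilon_n=2^{-\theta n/2}$ and
$$\tilde\mu_m=g_m+\epsilon_n\sum_{m'\ne m}g_{m'}+\frac1n\Big(\nu_0-\sum_{m'}h_{m'}\Big).$$
Expand $g$ and $h$. The function multiplying each $\nu_{1,m'}$ is at least $\epsilon_n-2^{1-\theta n}$. The function multiplying $\nu_0$ is at least $1/n-2N2^{-\theta n}$. Both are positive for large $n$, so $\tilde\mu_m\ge0$. Also,
$$\|\tilde\mu_m-\nu_{1,m}\|_1=O(N\epsilon_n+1/n)\to0.$$

All codewords have the same type, so all $g_m$ have the same total mass, and so do all $\tilde\mu_m$. Divide by this common mass to obtain $\mu_m$. Then $\min_m\mu_m\mathcal T(\mathcal Y_m)\to1$.

On $\mathcal Y_m$, equation (12) shows that the last bracket has zero image, as does every $g_{m'}$ with $m'\ne m$. Hence $\tilde\mu_m\mathcal T=g_m\mathcal T$ and $\tilde\mu_{m'}\mathcal T=\epsilon_ng_m\mathcal T$ there, which is (11). ∎

### D. Concatenation

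For part (a), choose $I(U;W)<R<C_{0u}$ and apply Proposition A.1 with $\eta_n=0$. Send $M$ with a zero-undetected-error code. Unless an erasure occurs, the posterior of $U^n$ given $Y^n$ is proportional to $\rho_M$.

For part (b), choose $I(U;W)<R<kR_{\mathcal T}$ and use Proposition A.2 at length $kn$. Write $\epsilon=\epsilon_{kn}$. Apply Proposition A.1 with $\eta_n=\epsilon/(1-\epsilon)$, for which $\lceil2^{nR}\rceil\eta_n$ decays exponentially. Draw the channel input from $\mu_M$. When the output lies in $\mathcal Y_M$, (11) makes the posterior of $U^n$ proportional to
$$\rho_M+\epsilon(\mathcal P^n_U-\rho_M)=(1-\epsilon)(\rho_M+\eta_n\mathcal P^n_U).$$

In both cases, with probability tending to one, the posterior of every $U_i$ given the output and $Z^n$ is $\mathcal Q(\cdot|w_i(M),Z_i)$. Updating on $Z_i$ is injective, so $\pi_i=p_{w_i(M)}$ for all $i$. ∎

## Appendix B. Achievability Proof of Theorem III.4

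### A. Zero Capacity and Many Channel Uses

We use two consequences of (1).

- If $I(U;W|Z)=0$, then $p_w=\mathcal P_U$ for all $w$, because updating is injective. So when $C=0$, the values $\Phi^n_+$, $\Phi^{\sf hb}$ and $\Phi^{\sf wz}$ all equal $\Psi(\mathcal P_U)$.
- If $I(U;S)=0$, then $S=\mathcal U$ almost surely, because $U\in S$ and $\mathcal P_U$ has full support.

Assume $C>0$ from now on, and consider case (b). If $\mathcal T$ is not positive, then $C_{0u}>0$ by (F2). Once $kC_{0u}>H(U)$, Theorem III.6(a) makes every splitting exactly inducible over $\mathcal T^{\otimes k}$.

If $\mathcal T$ is positive, then $\bar C=0$, so every feasible splitting has full-support beliefs. Once $kR_{\mathcal T}>H(U)$, Theorem III.6(b) applies to all of them. In both situations, (2) gives $\Phi^\infty_+\ge\Phi^{\sf hb}(\bar C,C)$.

### B. Regular Utilities and Decomposable Channels

**Perturbation.** Fix a splitting feasible for $\Phi^{\sf hb}(\bar C,C)$. Let $s_w=\operatorname{supp}p_w$, and let $\mathbf v_w$ attain $\Psi(p_w)$. By regularity, choose $\tilde p_w$ in the interior of $K_{\mathbf v_w}\cap\Delta(s_w)$ relative to $\Delta(s_w)$.

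For small $t>0$, let $\mathcal Q_t$ be the splitting with weights $t\lambda_w$ on the beliefs $\tilde p_w$, and weight $1-t$ on a new signal $*$ with the full-support belief
$$\frac{\mathcal P_U-t\sum_w\lambda_w\tilde p_w}{1-t}.$$
Replace the kernel $\mathcal Q(w|u)$ by $(1-t)\mathcal Q+t\mathcal Q_t$. The new belief of each $w\ne*$ has support $s_w$ and lies in the same interior. As $t\to0$, the new weights and beliefs of these signals tend to the old ones.

Both constrained quantities are convex in the kernel. Under $\mathcal Q_t$ they are at most $H(W)$, which tends to zero with $t$. So for small $t$, both constraints become strict. The one exception is $\bar C=0$, where $S=\mathcal U$ throughout. Fix such a $t$ and keep the notation $(\lambda_w,p_w)$ for the new splitting.

**Code.** For small $\eta>0$, let
$$R_0=I(U;S)+\eta,\qquad R_1=I(U;W|S,Z)+\eta,$$
taking $R_0=0$ instead if $\bar C=0$. By (3), $R_0+R_1<C$. Also $R_0<\bar C$ when $\bar C>0$.

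The Heegard–Berger construction [10], [11, Sec. 11.4] covers $U^n$ by a sequence $\hat S^n$, then applies Wyner–Ziv coding conditionally on $\hat S^n$. It provides indices $M_0(U^n)$ and $M_1(U^n)$ of rates $R_0$ and $R_1$, and reconstructions $\hat S^n(M_0)$ and $\hat W^n(M_0,M_1,Z^n)$. With probability tending to one, each quadruple $(u,z,s,w)$ occurs in $(U^n,Z^n,\hat S^n,\hat W^n)$ with frequency $1+o(1)$ times its probability. In particular, quadruples of probability zero do not occur.

If $U_i\notin\hat S_i$ for some $i$, the encoder replaces $M_0$ by an extra failure index. It sends $M_0$ and part of $M_1$ over $\mathcal T_0$ with a zero-undetected-error code. It sends the rest of $M_1$ over $\mathcal T_1$ with a code of vanishing maximal error probability. From now on, $\hat W^n$ is computed from the decoded indices.

**Supports.** With probability tending to one, $Y^n$ identifies $M_0$ with certainty and $M_0$ is not the failure index. Together with typicality, this gives

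$$\operatorname{supp}\pi_i\subseteq\hat S_i=\operatorname{supp}p_{\hat W_i}\quad\text{for all }i.\tag{13}$$

**Control of the posterior beliefs.** Let $J$ be an independent uniform index in $\{1,\dots,n\}$, and put $O=(Y^n,Z^n,J)$. For any encoding strategy, subadditivity of entropy gives

$$I(U_J;O|Z_J)=H(U|Z)-\frac1n\sum_iH(U_i|Y^n,Z^n)\le\frac1nI(U^n;Y^n|Z^n).\tag{14}$$

For our code,
$$\begin{aligned}I(U^n;Y^n|Z^n)&\le H(M_0)+H(M_1)-I(M_0;Z^n)\\&\le n(R_0+R_1)-nI(S;Z)+o(n)\\&\le nI(U;W|Z)+2n\eta+o(n).\end{aligned}$$
The first line holds because $Y^n$ depends on the source only through the indices. The second uses $I(M_0;Z^n)\ge nI(\hat S_J;Z_J)$ and typicality. The third uses (3).

The law of $(U_J,Z_J,\hat W_J)$ tends to that of $(U,Z,W)$, and $\hat W_J$ is a function of $O$. The chain rule and (14) then give
$$I(U_J;O|\hat W_J,Z_J)\le2\eta+o(1).$$
By Pinsker's inequality, the posterior of $U_J$ given $O$ is within expected $L^1$ distance $2\sqrt\eta+o(1)$ of $\mathcal Q(\cdot|\hat W_J,Z_J)$. Undoing the update on $Z_J$ yields
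$$\mathbb E\|\pi_J-p_{\hat W_J}\|_1\le O(\sqrt\eta)+o(1).$$

For $w\ne*$, the set $K_{\mathbf v_w}$ contains a neighborhood of $p_w$ in $\Delta(s_w)$. By (13) and Markov's inequality, the event that $\hat W_J\ne*$ and $\pi_J\notin K_{\mathbf v_{\hat W_J}}$ has probability $O(\sqrt\eta)+o(1)$. Hence (2) gives
$$\Phi^\infty_+\ge\sum_{w\ne*}\lambda_w\,\phi_{\sf e}(p_w,\mathbf v_w)-t\max|\phi_{\sf e}|-O(\sqrt\eta).$$
Let $\eta\to0$ and then $t\to0$. The right side tends to the value of the original splitting. ∎

## Appendix C. Converse Proof of Theorem III.4

Fix $\sigma$ and let $S_i=\operatorname{supp}\pi_i$. By (1), a sequence $u^n$ has positive posterior probability if and only if $\sigma(\bar Y_1\times\dots\times\bar Y_n\mid u^n)>0$, whatever the states. So $S_i$ is a function of $\bar Y^n$ alone.

As in [1], take $W=(Y^n,Z^{-J},J)$ and $(U,Z)=(U_J,Z_J)$. This defines a splitting with $p_W=\pi_J$ and $S=S_J$, whose value is the right side of (2). We have

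$$nI(U;S)\le\sum_iI(U_i;\bar Y^n)\le I(U^n;\bar Y^n)\le n\bar C,\tag{15}$$

$$nI(S;Z)\le\sum_iI(Z_i;Y^n)\le I(Z^n;Y^n),\tag{16}$$

$$nI(U;W|Z)\le I(U^n;Y^n|Z^n).\tag{17}$$

In (15) and (16), the first step uses that $S_i$ is a function of $\bar Y^n$, and the second uses the independence of the stages. The last step of (15) holds because the channel from $X$ to $\bar Y$ is memoryless. Inequality (17) is (14).

Adding (16) and (17) gives
$$n\big(I(U;W|Z)+I(S;Z)\big)\le I(U^n,Z^n;Y^n)\le I(X^n;Y^n)\le nC.$$
The splitting is therefore feasible for $\Phi^{\sf hb}(\bar C,C)$, which proves (4). ∎

## Appendix D. Proofs of Proposition IV.1, Theorem III.7 and Corollary III.8

*Proof of Proposition IV.1.* Consider the splitting that reveals $U$ with probability $\beta$ and is otherwise uninformative. Its value is $\beta H(U)$, and it has $I(U;W)=\beta H(U)$ and $I(U;W|Z)=\beta H(U|Z)$. This gives the bound on $\Phi^{\sf wz}(C)$. It also shows that the right side of (5) is at least $\min\{H(U),C_{0u}\}$.

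The encoder's expected utility never exceeds $H(U)$. For the other upper bound, fix $\sigma$ and view the composition of $\sigma$ with $\mathcal T^{\otimes n}$ as a channel $\mathcal T_\sigma$ from $\mathcal U^n$ to $\mathcal Y^n$. The inputs compatible with $Y^n$ lie in $S_1\times\dots\times S_n$. Applying (F4) with input law $\mathcal P^n_U$ gives
$$C_{0u}(\mathcal T_\sigma)\ge\sum_i\mathbb E\log\frac1{\mathcal P_U(S_i)}\ge\sum_i\mathbb E\,\Psi(\pi_i).$$

A zero-undetected-error code for $\mathcal T_\sigma$ is a code for $\mathcal T$ with a randomized encoder. For each message, keep the input sequence with the smallest erasure probability among those that the randomization can produce. The same decoder still never errs. Hence $C_{0u}(\mathcal T_\sigma)\le nC_{0u}$, and (2) gives $\Phi^n_+\le C_{0u}$. ∎

*Proof of Theorem III.7.* By (4), $\Phi^\infty_+\le\Phi^{\sf wz}(C)$ always. Case 1 was treated in App. B. In case 2, every splitting is feasible in (5). In case 3, $I(U;W|Z)=I(U;W)$, so the right side of (5) is $\Phi^{\sf wz}(C)$.

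Conversely, suppose that $C>0$, that $C_{0u}<H(U)$, and that the identity holds in the certainty game. Proposition IV.1 then gives
$$C_{0u}\ge C\,\frac{H(U)}{H(U|Z)}.$$
Since $C_{0u}\le C$ and $H(U|Z)\le H(U)$, both of these inequalities are equalities. This is case 3. ∎

*Proof of Corollary III.8.* By Theorem III.7, some game has $2\varepsilon=\Phi^{\sf wz}(C)-\Phi^\infty_+>0$. Use the standard perturbation $\phi^t_{\sf d}=\phi_{\sf d}+t\phi_{\sf e}$, for $0<t\le1$. Write $\Phi^n_-(t)$ and $\Phi^\star_{\sf e}(t)$ for its values under adverse ties.

Suppose that at a belief $p$, the plan $\mathbf v$ is optimal for $\phi_{\sf d}$ and the plan $\mathbf v'$ is optimal for $\phi^t_{\sf d}$. Adding the two optimality inequalities gives $\phi_{\sf e}(p,\mathbf v')\ge\phi_{\sf e}(p,\mathbf v)$. So every best reply for $\phi^t_{\sf d}$ gives the encoder at least $\Psi(p)$. The formula of [1] then yields $\Phi^\star_{\sf e}(t)\ge\Phi^{\sf wz}(C)$.

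Now fix $n$. Let $\sigma_t$ be within $t$ of optimal for $\Phi^n_-(t)$, and let $\tau_t$ be a best reply to it for $\phi^t_{\sf d}$. As $t\to0$, every limit point $(\sigma,\tau)$ satisfies $\tau\in\mathsf{BR}(\sigma)$ for $\phi_{\sf d}$. By compactness,
$$\limsup_{t\to0}\Phi^n_-(t)\le\Phi^n_+\le\Phi^\infty_+=\Phi^{\sf wz}(C)-2\varepsilon.$$
Any sufficiently small $t$ proves the claim. ∎

## Appendix E. Proof of Lemma 1

Fix a support $s$ and a plan $\mathbf v$. Let $\chi(u,z,v)=1$ if $v$ is in the class of $\mathbf v(z)$ at $(u,z)$, and $\chi(u,z,v)=0$ otherwise. This is a nonzero element of the linear space defined by the pattern.

Suppose that, for a utility $\phi_{\sf d}$ in this space, $\mathbf v$ is optimal at a belief $p$ with support $s$. Replace $\phi_{\sf d}$ by $\phi_{\sf d}+t\chi$, with $t>0$. For each state $z$ and action $v$, there are two possibilities.

- The action $v$ is in the class of $\mathbf v(z)$ for every $u\in s$. Then the two actions are tied on all of $\Delta(s)$.
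- Otherwise, the perturbation makes $\mathbf v(z)$ strictly better than $v$ at $p$, and hence near $p$.

So for the perturbed utility, $K_{\mathbf v}$ contains a neighborhood of $p$ in $\Delta(s)$.

It follows that each line parallel to $\chi$ contains at most one utility for which $(s,\mathbf v)$ violates regularity. The set of such utilities is semialgebraic, hence measurable, and it is null by Fubini's theorem. There are finitely many pairs $(s,\mathbf v)$, which proves the lemma. ∎
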